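\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$}

\title{A short proof of social optimality in the sequential pivotal mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n \geq 2$ players with values in $[0,c]$ use the pivotal mechanism to decide on a public project whose cost $c$ they share equally, and that they announce their values one after another. Apt and Est\'evez-Fern\'andez found strategies that maximize the social welfare within the class of so-called optimal strategies, both when one player follows them and the rest are truthful, and when all players follow them. We give a short, self-contained proof of this theorem. Both claims come from one comparison of two vectors of announcements. The comparison also shows that, within the same class, these strategies minimize the payment of each player separately.
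\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the public project problem a group has to decide whether to carry out a project of known cost. The pivotal mechanism of \cite{Cla71}, a member of the Groves family \cite{Gro73}, makes it a dominant strategy for each player to reveal his value. It does so by collecting taxes, which are lost to the group. By a result of \cite{ACGM08}, no feasible Groves mechanism for this problem, with equal cost shares, does always at least as well and sometimes better.

Apt and Est\'evez-Fern\'andez \cite{AE09} showed that the loss can be reduced when the players move in turn. A player who has heard the earlier announcements may have several equally good ones of his own, and his choice among them affects the taxes of the others. Their main result, Theorem~4 of \cite{AE09}, identifies the best such choice for the group.

The original proof starts with a lemma in four parts, three of which need a case analysis of their own. It then treats five cases for the claim about one player, and two more for the claim about all players. Our aim is to replace this with one short argument.

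\subsection{Contributions}

We prove Theorem~4 of \cite{AE09} under its original assumptions: at least two players, types in $[0,c]$, equal cost shares, and comparison among \term{optimal} strategies. These are the strategies that give a best response to every fixed choice of the other announcements. Three things make the proof short.

\begin{itemize}
\item We never evaluate the tax of a deviating player. Optimality is a property of the induced decision alone. One choice of the later types then gives all that we need to know about the players who do not move last.

\item We compare announcements instead of sums of utilities. Except in one tie, the proposed strategies produce the same decision as their competitors, with announcements that support it at least as strongly. This cannot increase any payment. In the tie nobody pays.

\item We let an arbitrary set of players follow the proposed strategies, with the rest truthful. The two claims of the theorem are the cases of a singleton and of the set of all players, so they need no separate proofs.
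\end{itemize}

The resulting statement, Theorem~\ref{thm:tax}, is somewhat stronger than the original, as it covers every such set and holds for each tax separately. Its proof uses only the definitions.

\subsection{Related work}

The model, the strategies and Theorem~\ref{thm:main} below are due to \cite{AE09}. We know of no proof of this theorem other than the one given there.

Our ingredients also have predecessors. Lemma~\ref{lem:eff} is the standard argument behind Groves mechanisms. In the sequential setting it appears as Lemma~6.1 of \cite{AE07}, where optimal strategies are called dominant. The tax formula (\ref{eq:tax}) is Note~2 of \cite{AE09}. Its monotonicity in a single announcement is used for Theorem~7.2 of \cite{AE07} and for Theorems~2 and~4 of \cite{AE09}.

Lemma~\ref{lem:early} condenses what Lemma~3 of \cite{AE09} says about the first $n-1$ players. The idea of refuting a deviation by a suitable choice of the later types comes from there. Apt and Markakis \cite{AM08} use the same idea for sequential single item auctions, where they show that optimal strategies preserve the running maximum of the first $n-1$ bids. Our contribution is the single comparison in Theorem~\ref{thm:tax}, together with the case-free proof of Lemma~\ref{lem:early}.

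\subsection{Plan of the paper}

Section~\ref{sec:prelim} describes the mechanism and Section~\ref{sec:seq} its sequential version. In Section~\ref{sec:project} we state the theorem and reduce it to a comparison of taxes. Section~\ref{sec:nash} draws a consequence for unilateral deviations, and Section~\ref{sec:conc} contains final remarks. The two lemmas and the comparison are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Public project problem.}
Fix $n \geq 2$ players and a cost $c>0$. Player $i$ has a \term{type} $\theta_i \in [0,c]$, and we put $\Theta := [0,c]^n$. A \term{decision} $d \in \{0,1\}$ says whether the project is carried out. It gives player $i$ the initial utility $v_i(d,\theta_i) := d(\theta_i - \frac{c}{n})$.

For $x \in \Theta$ let
\[
w(x) := \sum_{j=1}^{n} x_j - c,
\qquad
g_i(x) := \sum_{j \neq i} \Bigl(x_j - \frac{c}{n}\Bigr).
\]
Given the announcements $x$, the decision taken is $f(x) := 1$ if $w(x) \geq 0$, and $f(x) := 0$ otherwise.

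The initial utilities add up to $d\,w(\theta)$, and we call $d$ \term{efficient for} $\theta$ if it maximizes this sum. So $f(\theta)$ is efficient for $\theta$, and the other decision is efficient only in the case of a \term{tie}, that is, when $w(\theta)=0$.

\paragraph{Pivotal mechanism.}
The \term{tax} of player $i$ is
\[
t_i(x) := \sum_{j \neq i} v_j(f(x),x_j) - \max_{d \in \{0,1\}} \sum_{j \neq i} v_j(d,x_j)
= f(x)\,g_i(x) - \max(0,g_i(x)).
\]
Equivalently,
\begin{equation}\label{eq:tax}
t_i(x) =
\begin{cases}
\min(0,\ g_i(x)) & \text{if } f(x)=1,\\
\min(0,\ -g_i(x)) & \text{if } f(x)=0.
\end{cases}
\end{equation}
Thus $t_i(x) \leq 0$, and player $i$ pays the amount $-t_i(x)$. His \term{final utility} is
\[
u_i(x,\theta_i) := v_i(f(x),\theta_i) + t_i(x).
\]

Below, vectors are compared coordinatewise.

\begin{note}\label{note:mono}
Suppose that $f(x)=f(y)=1$ and $x \geq y$, or that $f(x)=f(y)=0$ and $x \leq y$. Then $t_i(x) \geq t_i(y)$ for all $i$.
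\end{note}

\Proof By (\ref{eq:tax}), since $g_i$ is nondecreasing in each coordinate. \HB

\section{Sequential decision problems}\label{sec:seq}

The definitions in this section are those of \cite{AE09}. The players move in the order $1,\ldots,n$. A \term{strategy} of player $i$ is a function $r_i : [0,c]^i \to [0,c]$, whose arguments are the $i-1$ earlier announcements and his own type. \term{Truth-telling} is the strategy $\pi_i(\theta_1,\ldots,\theta_i) := \theta_i$.

A vector $r$ of strategies and a vector $\theta$ of types determine the announcements $x = [r,\theta]$ through $x_i := r_i(x_1,\ldots,x_{i-1},\theta_i)$. The \term{social welfare} is then
\begin{equation}\label{eq:sw}
SW(\theta,r) := \sum_{j=1}^{n} u_j(x,\theta_j) = f(x)\,w(\theta) + \sum_{j=1}^{n} t_j(x).
\end{equation}

As usual, $(z,\theta_{-i})$ is $\theta$ with its $i$th coordinate replaced by $z$. A strategy $r_i$ is \term{optimal} if for every $\theta \in \Theta$ the announcement $z = r_i(\theta_1,\ldots,\theta_i)$ maximizes $u_i((z,\theta_{-i}),\theta_i)$ over $z \in [0,c]$. An optimal strategy $r_i$ is \term{socially optimal} if
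\[
SW(\theta,(r_i,\pi_{-i})) \geq SW(\theta,(r'_i,\pi_{-i}))
\]
for every optimal strategy $r'_i$ and every $\theta \in \Theta$. Since $[(r_i,\pi_{-i}),\theta] = (r_i(\theta_1,\ldots,\theta_i),\theta_{-i})$, this is the inequality required in \cite{AE09}.

We need two facts about optimal strategies.

\begin{lemma}\label{lem:eff}
A strategy $r_i$ is optimal iff for every $\theta \in \Theta$ the decision $f(r_i(\theta_1,\ldots,\theta_i),\theta_{-i})$ is efficient for $\theta$. In particular, $\pi_i$ is optimal.
\end{lemma}

The second fact is that a player who is not last can depart from the truth only when the project is certain to take place either way.

\begin{lemma}\label{lem:early}
Let $i<n$, let $r_i$ be optimal and let $\theta_1,\ldots,\theta_i \in [0,c]$. Put $a := \sum_{j<i}\theta_j$ and $z := r_i(\theta_1,\ldots,\theta_i)$. Then $z=\theta_i$, or both $a+\theta_i$ and $a+z$ are at least $c$.
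\end{lemma}

\section{Public project problem}\label{sec:project}

Let $s := (s_1,\ldots,s_n)$, where
\[
s_i(\theta_1,\ldots,\theta_i) :=
\begin{cases}
\theta_i & \text{if } \sum_{j \leq i}\theta_j < c \text{ and } i<n,\\
0 & \text{if } \sum_{j \leq i}\theta_j < c \text{ and } i=n,\\
0 & \text{if } \sum_{j \leq i}\theta_j = c,\ \theta_i > \frac{c}{n} \text{ and } i=n,\\
c & \text{otherwise.}
\end{cases}
\]
We refer to these four lines as the clauses of $s_i$. The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 4]{AE09}}]\label{thm:main}
In the sequential pivotal mechanism for the public project problem,
\begin{enumerate}
\item[(i)] each strategy $s_i$ is socially optimal,
\item[(ii)] $SW(\theta,s) \geq SW(\theta,r')$ for every $\theta \in \Theta$ and every vector $r'$ of optimal strategies.
\end{enumerate}
\end{theorem}

\begin{example}
Take $n=3$ and $c=90$. Table~\ref{tab:ex} compares $s$ with truth-telling for four vectors of types. In the first row the second player already knows that the project will take place. In the other rows the outcome is open until the last player moves. The fourth row is a tie, which he resolves by cancelling the project.

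The third row shows why the theorem is confined to optimal strategies. If the second player announced $90$, no tax would be due and the social welfare would be $15$. By Lemma~\ref{lem:early}, no optimal strategy makes this announcement. \HB
\end{example}

\begin{table}[t]
\begin{center}
\begin{tabular}{|c||c|c||c|c|c|}
\hline
 & \multicolumn{2}{c||}{truth-telling} & \multicolumn{3}{c|}{strategies $s$}\\ \hline
types & taxes & $SW$ & announcements & taxes & $SW$\\ \hline
$(50,45,5)$  & $(-10,-5,0)$ & $-5$  & $(50,90,90)$ & $(0,0,0)$   & $10$\\ \hline
$(40,10,35)$ & $(0,-15,0)$  & $-15$ & $(40,10,0)$  & $(0,0,0)$   & $0$\\ \hline
$(20,25,60)$ & $(0,0,-15)$  & $0$   & $(20,25,90)$ & $(0,0,-15)$ & $0$\\ \hline
$(20,25,45)$ & $(0,0,-15)$  & $-15$ & $(20,25,0)$  & $(0,0,0)$   & $0$\\ \hline
\end{tabular}
\end{center}
\caption{Taxes and social welfare for $n=3$ and $c=90$}\label{tab:ex}
\end{table}

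We derive both parts of Theorem~\ref{thm:main} from the next result.

\begin{theorem}\label{thm:tax}
In the sequential pivotal mechanism for the public project problem the following hold.
\begin{enumerate}
\item[(i)] Each strategy $s_i$ is optimal.
\item[(ii)] Let $K \subseteq \{1,\ldots,n\}$, and let $r$ and $r'$ be vectors of optimal strategies with $r_i=s_i$ for $i \in K$ and $r_i=r'_i=\pi_i$ for $i \notin K$. For $\theta \in \Theta$ put $x := [r,\theta]$ and $y := [r',\theta]$. Then $f(x)$ and $f(y)$ are both efficient for $\theta$, and $t_j(x) \geq t_j(y)$ for all $j$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
In Theorem~\ref{thm:tax}(ii) efficiency gives $f(x)\,w(\theta) = f(y)\,w(\theta)$, so $SW(\theta,r) \geq SW(\theta,r')$ by (\ref{eq:sw}). As each $s_i$ is optimal, the choice $K=\{i\}$ yields (i) and the choice $K=\{1,\ldots,n\}$ yields (ii). \HB

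\section{Comments on a Nash implementation}\label{sec:nash}

It is also shown in \cite[Theorem 5(i)]{AE09} that $s$ is a Nash equilibrium for preferences that exclude deviations to non-optimal strategies. This amounts to the following statement, which the same comparison yields.

\begin{corollary}
For every player $i$, every optimal strategy $r'_i$ and every $\theta \in \Theta$,
\[
u_i([s,\theta],\theta_i) \geq u_i([(r'_i,s_{-i}),\theta],\theta_i).
\]
\end{corollary}

\Proof
Apply Theorem~\ref{thm:tax}(ii) with $K=\{1,\ldots,n\}$, $r=s$ and $r'=(r'_i,s_{-i})$. If $f(x)=f(y)$, the claim follows from $t_i(x) \geq t_i(y)$. Otherwise Case~2 of the proof of that theorem applies, so $x_{-n}=y_{-n}=\theta_{-n}$ and $x_n \neq y_n$. Hence $i=n$, and the claim is the optimality of $s_n$. \HB

\section{Concluding remarks}\label{sec:conc}

Lemmas~\ref{lem:eff} and~\ref{lem:early} hold, with the same proofs, for every Groves mechanism for this problem, since they use only that the term $\max(0,g_i)$ in the tax does not depend on the announcement of player $i$. The particular form of the pivotal tax matters in two places: in Note~\ref{note:mono} and in the treatment of the tie. The question in \cite{AE09} of how to extend the welfare claims to other Groves mechanisms is not settled here.

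\section*{Appendix}

It remains to prove Lemmas~\ref{lem:eff} and~\ref{lem:early} and Theorem~\ref{thm:tax}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:eff}.}
Since $\theta_i-\frac{c}{n}+g_i(\theta) = w(\theta)$ and $g_i$ ignores the $i$th coordinate,
\[
u_i((z,\theta_{-i}),\theta_i) = f(z,\theta_{-i})\,w(\theta) - \max(0,g_i(\theta)).
\]
The last term does not depend on $z$, and $z=\theta_i$ yields an efficient decision. So the maximizers are exactly those $z$ for which $f(z,\theta_{-i})$ is efficient for $\theta$. \HB

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:early}.}
Otherwise $a+\theta_i$ and $a+z$ are distinct nonnegative numbers, and the smaller one is below $c$. So some $m \in (0,c)$ lies strictly between them. Put $\theta_n := c-m$, and $\theta_j := 0$ for $i<j<n$. Then
\[
w(\theta) = a+\theta_i-m \qquad\text{and}\qquad w(z,\theta_{-i}) = a+z-m
\]
are nonzero and have opposite signs. Hence $f(z,\theta_{-i})$ is not efficient for $\theta$, contrary to Lemma~\ref{lem:eff}. \HB

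\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:tax}.}

\noindent
(i) Under the first, second and fourth clauses, replacing $\theta_i$ by $s_i(\theta_1,\ldots,\theta_i)$ leaves the decision $f(\theta)$ unchanged: the total of all $n$ entries stays the same, stays below $c$, or stays at least $c$, respectively. Under the third clause $w(\theta)=0$, so both decisions are efficient. Now apply Lemma~\ref{lem:eff}.

\smallskip
\noindent
(ii) Let $k$ be the least index with $\theta_1+\cdots+\theta_k \geq c$, and let $k:=n$ if there is none. Lemma~\ref{lem:early}, applied to the players $1,\ldots,k-1$ in turn, gives
\[
x_j = y_j = \theta_j \qquad \text{for all } j<k.
\]

\noindent\emph{Case 1} $k<n$.

By Lemma~\ref{lem:early} for player $k$, the first $k$ entries of $x$, and those of $y$, add up to at least $c$. So $f(x)=f(y)=1=f(\theta)$.

Each $j \in K$ with $j \geq k$ applies $s_j$ to arguments whose sum is at least $c$. For $j=n$ this sum is at least $c+\theta_n$, which rules out the third clause. Hence $x_j=c$ for these players, while $x_j=y_j=\theta_j$ for all others. So $x \geq y$, and Note~\ref{note:mono} applies.

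\smallskip
\noindent\emph{Case 2} $k=n$.

Here $x_{-n}=y_{-n}=\theta_{-n}$, so $f(x)$ and $f(y)$ are efficient for $\theta$ by Lemma~\ref{lem:eff}. If $n \notin K$, then $x=y$, so assume that $n \in K$. As $\sum_{j<n}\theta_j<c$ and $x_n \in \{0,c\}$, either $x_n=0$ and $f(x)=0$, or $x_n=c$ and $f(x)=1$. Thus Note~\ref{note:mono} applies whenever $f(y)=f(x)$.

If $f(y) \neq f(x)$, then both decisions are efficient, so $w(\theta)=0$. Consequently $g_n(x)=\frac{c}{n}-\theta_n$, and for all $j$
\[
g_j(x) = \Bigl(\frac{c}{n}-\theta_n\Bigr) + (x_n-x_j).
\]
If $\theta_n>\frac{c}{n}$, then $x_n=0$, so $f(x)=0$ and every $g_j(x)$ is negative. If $\theta_n \leq \frac{c}{n}$, then $x_n=c$, so $f(x)=1$ and every $g_j(x)$ is nonnegative. Either way (\ref{eq:tax}) gives $t_j(x)=0 \geq t_j(y)$ for all $j$. \HB

\end{document}
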